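# The quantum cost of discretizing ill-posed equations with a posteriori parameter selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Galerkin inner products are needed to solve an operator equation of the first kind with the optimal order of accuracy, if the inner products may be evaluated in quantum superposition. We consider the classes of Maaß, Pereverzev, Ramlau and Solodky, with operator smoothness $r$, dimension parameter $s$ and source exponent $0<\nu\le 1/2$. For noise level $\delta$ put $M=\delta^{-s/(r(2\nu+1))}$. Their adaptive scheme uses $M^{2+2\nu}$ inner products, up to logarithms. Under a Bernstein-type condition on the basis, we prove that every bounded-error quantum method needs at least $cM^\kappa$ queries, where

$$\kappa=\max\Big\{\frac32,\ \ 2-\frac{s}{s+4\nu r},\ \ 2-\frac{2s}{s+2r(2\nu+1)}\Big\}.$$

A version of Tikhonov-Phillips regularization with a discrepancy principle attains this order without knowing $\nu$. Where two of the three terms tie for the maximum, it does so up to a factor $\log^3(1/\delta)$. Only queries are counted.

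## 1 Introduction

This paper concerns the amount of discrete information needed to solve a linear ill-posed equation

$$Ax=y \tag{1}$$

from data $y_\delta$ with $\|y-y_\delta\|\le\delta$. The information consists of the inner products

$$(\varphi_k,A\varphi_l),\qquad(\varphi_k,y_\delta) \tag{2}$$

with respect to a multiscale orthonormal system. We measure it against the number $M$ above, which is the dimension of the standard discretization for a solution of smoothness $\nu$.

If $\nu\le1/2$ is known, the projection methods of Plato and Vainikko [16] reach the optimal accuracy with $O(M^2)$ inner products. Pereverzev [15] introduced hyperbolic crosses for such problems, and Solodky [17] found optimal orders of information complexity for certain classes. For unknown $\nu\in(0,1/2]$, Maaß, Pereverzev, Ramlau and Solodky [13] let the cross grow as the regularization parameter decreases. They obtained the cost $M^{2+2\nu}$ up to logarithms. Erb and Semenova [6] obtained the same power for semiiterative methods.

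An elementary argument, included below for comparison, shows that no classical method can do better than $M^2$. We determine the limit that remains when (2) is accessed by quantum queries, in the sense of Heinrich [8].

This model has been studied for well-posed problems such as elliptic equations [9]. Quantum linear solvers in the tradition of [7] return a quantum state, whereas we require the coefficients of the solution. The regression bounds of [5] concern the value of a loss function. The closest work is that of Chen, Gilyén and de Wolf [4]. They compute the top eigenvector of an $n\times n$ matrix with constant spectral gap from $n^{3/2+o(1)}$ queries, and prove a nearly matching lower bound. We know of no earlier quantum bound for the classes of [13].

In view of [4] one might expect the answer $M^{3/2}$. This is correct only for low smoothness. The coarse blocks of $A$ are small, but their action must be known very precisely, and one of them can be more expensive than the finest block. This produces the second and third terms of $\kappa$. The lower bound is Theorem 1, which requires condition (B) of Section 2. The upper bound is Theorem 2.

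The idea behind the upper bound is that additional noise of size $\delta$ does not change the order of accuracy. We prepare a Gaussian wave function whose measurement gives the Tikhonov-Phillips solution for a randomly perturbed right-hand side. The artificial noise is concentrated on the scale that is most expensive to resolve. Solving randomly perturbed problems is familiar from Bayesian inversion [3], and reading all coordinates of a vector from one state goes back to Jordan [11]. We bound the cost of preparation by the state conversion theorem of [12]. That theorem does not control the number of gates, and we make no claim about running time.

## 2 Notation and basic assumptions

Let $H$ be a real Hilbert space, and let $H^r\subset H$, $r>0$, be a subspace with a norm $\|\cdot\|_{H^r}\ge\|\cdot\|$. Let $V_0\subset V_1\subset\dots$ be spanned by initial segments of an orthonormal system $\{\varphi_k\}$, and let $P_j$ be the orthogonal projection onto $V_j$. As in [13] we assume

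$$\dim V_j\sim2^{sj},\qquad\|I-P_j\|_{H^r\to H}\le c_r2^{-rj},\qquad s\ge1 .$$

For $\gamma\ge1$, $\rho>0$ and $0<\nu\le1/2$, the class $\Phi^{r,\nu}_{\gamma,\rho}$ consists of the equations (1) with

$$\|A\|_{H\to H^r}+\|A^*\|_{H\to H^r}\le\gamma,\qquad y=Ax^\dagger,\quad x^\dagger=(A^*A)^\nu v,\quad\|v\|\le\rho .$$

We put $|A|=(A^*A)^{1/2}$, $Q_0=P_0$, $Q_j=P_j-P_{j-1}$, and

$$a=r/s,\qquad p=2\nu,\qquad b=ap,\qquad n_j=2^{sj},\qquad M=\delta^{-1/(a+b)} .$$

The optimal order of accuracy is $\delta^{p/(1+p)}$. The exponent $\kappa=\kappa(p)$ is the largest of

$$\kappa_1=\frac32,\qquad\kappa_2(p)=2-\frac1{1+2ap},\qquad\kappa_3(p)=2-\frac2{1+2a(1+p)} . \tag{3}$$

Constants in $\lesssim$ and $\sim$ may depend on the spaces and on $\gamma,\rho$, but not on $\delta$ or $\nu$. The assumptions give

$$\|(I-P_j)A\|+\|A(I-P_j)\|\lesssim n_j^{-a},\qquad\|Q_iAQ_j\|\lesssim\max(n_i,n_j)^{-a}. \tag{4}$$

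From the moment inequality $\||A|^qu\|\le\|Au\|^q\|u\|^{1-q}$ we also get

$$\|(I-P_j)|A|^q\|\lesssim n_j^{-aq},\qquad0\le q\le1. \tag{5}$$

A *classical query* returns one of the numbers (2). A *quantum query* refers to a finite list $f_1,f_2,\dots$ of these numbers and a rounding $\mathrm{rd}$ to bit strings of finite length. It is the (possibly controlled) unitary map

$$|k,z\rangle\mapsto|k,z\oplus\mathrm{rd}(f_k)\rangle .$$

Between queries, a method may use random choices, measurements and any operations that do not depend on the input. Later queries may depend on earlier outcomes.

We say that a method *solves $\Phi^{r,\nu}_{\gamma,\rho}$ with constant $C$ and cost $N$* if the following holds for every equation of the class and every admissible $y_\delta$. With probability at least $3/4$, the method stops after at most $N$ queries and returns $\hat x\in H$ with

$$\|\hat x-x^\dagger\|\le C\delta^{p/(1+p)} .$$

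The assumptions so far allow $H^r=\{0\}$, so a lower bound needs a further condition.

**(B)** *There is $c_B$ such that for all integers $1\le m\le L$ one can find an orthonormal system $\eta_1,\dots,\eta_m,\zeta_1,\dots,\zeta_L$ of elements of $H^r$ with*

$$\|u\|_{H^r}\le c_Bm^a\|u\|\ \text{ on }\operatorname{span}\{\eta_l\},\qquad\|u\|_{H^r}\le c_BL^a\|u\|\ \text{ on }\operatorname{span}\{\zeta_k\},$$

*such that each $\varphi_i$ is orthogonal to all but at most one of its members.*

If the Bernstein inequality $\|u\|_{H^r}\lesssim2^{rj}\|u\|$ holds on $V_j$, we may take $\varphi_1,\dots,\varphi_{m+L}$. Condition (B) also holds for the Haar example of [13]; see Section 6.

## 3 Lower bounds for classical and quantum methods

**Theorem 1** *Assume (B), and fix $0<\nu\le1/2$ and $C>0$. There is $c>0$ such that, for all sufficiently small $\delta$, every quantum method that solves $\Phi^{r,\nu}_{\gamma,\rho}$ with constant $C$ has cost $N\ge cM^\kappa$. Every classical method has cost $N\ge cM^2$. Both bounds hold even if $\nu$ and the exact right-hand side are known.*

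We first construct equations whose solutions display the signs of the row sums of a matrix. Write $\mathbf 1=(1,\dots,1)^T$ and $c_0=\gamma/(6c_B)$.

**Lemma 1** *Let $m\le L$, $0<t\le(m/L)^b$ and $\tau=c_0(tL^{-a}m^{-b})^{1/(1+p)}$. There are an element $y$ and operators $A_G$, indexed by the real $L\times m$ matrices $G$, with the following properties. Each $(\varphi_k,A_G\varphi_l)$ depends on at most one entry of $G$. If*

$$\|G\|\le1,\qquad G\mathbf 1/\sqrt m=t\theta/\sqrt L,\qquad\theta\in\{\pm1\}^L,$$

*then $A_Gx=y$ belongs to $\Phi^{r,\nu}_{\gamma,\rho}$, and $(x^\dagger,\zeta_k)=-\rho\tau^p\theta_k/(4\sqrt L)$.*

Proof. Put $\lambda=c_0m^{-a}$ and $\beta=c_0L^{-a}$. Then $\tau\le\beta\le\lambda$ and $\tau^{1+p}=t\beta\lambda^p$. In the system $(\eta,\zeta)$ of (B) define

$$A_G=\begin{pmatrix}\lambda I&0\\ \beta G&\tau I\end{pmatrix},\qquad x^\dagger=\frac\rho4\begin{pmatrix}\lambda^p\mathbf 1/\sqrt m\\-\tau^p\theta/\sqrt L\end{pmatrix},\qquad y=\frac\rho4\begin{pmatrix}\lambda^{1+p}\mathbf 1/\sqrt m\\0\end{pmatrix},$$

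and let $A_G$ vanish on the orthogonal complement. The claim about inner products follows from (B). Under the stated conditions on $G$ we have $A_Gx^\dagger=y$. Moreover, $A_G$ and $A_G^*$ each have norm at most $3c_Bc_0=\gamma/2$ from $H$ to $H^r$.

To check the source condition, work on the span of the system and let $D=\operatorname{diag}(\lambda I,\tau I)$. The inverse of $A_GD^{-1}$ has norm at most $2$, so $D^2\le4A_G^*A_G$. The Löwner-Heinz inequality gives $(A_G^*A_G)^{-p}\le4D^{-2p}$. Hence

$$\||A_G|^{-p}x^\dagger\|\le2\|D^{-p}x^\dagger\|\le\rho.\qquad\square$$

Proof of Theorem 1. Let $n=\lfloor c_1M\rfloor$. All our choices of parameters will satisfy

$$tL^{-a}m^{-b}\ge c_2n^{-a-b}, \tag{6}$$

with $c_2$ depending only on $a$. We can therefore fix $c_1$ so small that $\rho\tau^p/4\ge10C\delta^{p/(1+p)}$. Supply the data $y_\delta=y$, stop the method after $N$ queries, and put $\hat\theta_k=-\operatorname{sign}(\hat x,\zeta_k)$. In a successful run at most $L/100$ of these signs are wrong.

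*The quantum case.* Let $g\le\sqrt m$ be a positive integer with the parity of $m$. Choose the rows of an $L\times m$ matrix $E$ independently and uniformly among the vectors in $\{\pm1\}^m$ with sum $\pm g$. Write the row sums as $g\theta_k$, and put

$$G=\frac E{15\sqrt L},\qquad t=\frac g{15\sqrt m}.$$

We claim that $\|G\|\le1$ with probability at least $0.99$. Condition on $\theta$. The mean of $E$ has norm $g\sqrt{L/m}\le\sqrt L$. Let $Z$ be $E$ minus its mean. Each row $Z_k$ is a random permutation of a fixed vector, so its entries are negatively associated [10]. If the entries of $v$ have one sign, this and Hoeffding's lemma give

$$\mathbb Ee^{(Z_k,v)}\le\prod_l\mathbb Ee^{Z_{kl}v_l}\le e^{\|v\|^2/2}.$$

Splitting a general $v$ by signs and using the Cauchy-Schwarz inequality gives the bound $e^{\|v\|^2}$. Thus, for unit vectors $u,v$,

$$\mathbb P\{(u,Zv)>7\sqrt L\}\le e^{-49L/4}.$$

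Take $1/4$-nets of the two unit spheres with at most $9^L$ points each. The norm $\|Z\|$ is at most twice the maximum of $(u,Zv)$ over the nets. Hence $\mathbb P\{\|Z\|>14\sqrt L\}\le81^Le^{-49L/4}<0.01$, which proves the claim. For a uniformly random row index $k$ it follows that

$$\mathbb P\{\hat\theta_k=\theta_k\}\ge0.99\cdot0.75\cdot0.99>0.73. \tag{7}$$

We now apply the adversary argument of Ambainis [2]. A single row is the counting problem of [14], and a related coupling of Gaussian matrices appears in [4]. Obtain $E'$ from $E$ by reversing $g$ entries of row $k$, chosen uniformly among the $(m+g)/2$ entries of sign $\theta_k$. This reverses $\theta_k$, and $(E,E',k)$ has the same distribution as $(E',E,k)$. For each position $\iota$,

$$\mathbb P\{E'_\iota\ne E_\iota\mid E\}\le\frac{2g}{Lm}. \tag{8}$$

Defer all measurements to the end, and let $\Psi_E$ be the state of the method before a given query. By Lemma 1 the query is block diagonal. It has one block, with projection $\Pi_\iota$, for each position $\iota$, and this block depends only on $E_\iota$. A further block is independent of $E$. The query therefore changes $\langle\Psi_E,\Psi_{E'}\rangle$ by at most

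$$\sum_{\iota:\,E_\iota\ne E'_\iota}\big(\|\Pi_\iota\Psi_E\|^2+\|\Pi_\iota\Psi_{E'}\|^2\big).$$

By (8) and symmetry, the mean of this sum is at most $4g/(Lm)$. So the final states satisfy $\mathbb E\|\Psi_E-\Psi_{E'}\|^2\le8gN/(Lm)$.

The probabilities of an event in two states differ by at most the distance between the states. Applying (7) to $E$ and $E'$ gives $\mathbb E\|\Psi_E-\Psi_{E'}\|\ge0.46$. Consequently

$$N\ge\frac{Lm}{40g}. \tag{9}$$

We use three choices of parameters:

1. $g=\lfloor\sqrt n\rfloor$ and $L=m=g^2$;
2. $g=1$, $L=n$, and $m$ the least odd integer $\ge n^{2b/(1+2b)}$;
3. $g=1$, and $L=m$ the least odd integer $\ge n^{2(a+b)/(1+2a+2b)}$.

For large $n$ each choice satisfies $m\le L$, $t\le(m/L)^b$ and (6). The orders of $Lm/g$ are $n^{\kappa_1}$, $n^{\kappa_2}$ and $n^{\kappa_3}$, respectively. The quantum bound follows from (9).

*The classical case.* We use the relational argument of [1]. Take $L=m=n$ and $t=1$, and let $G$ be a uniformly random signed permutation matrix. Fix the random choices of the method so that (7) holds. Choose distinct rows $k,k'$ at random. Obtain $G'$ by exchanging the column positions of their nonzero entries and reversing $\theta_k$. This coupling is again symmetric.

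By (7), the runs on $G$ and $G'$ differ with probability at least $0.46$. They first differ at a position that is zero in exactly one of the two matrices. Given $G$, a specified zero position becomes nonzero with probability $2/(n(n-1))$. Hence $0.46\le4N/(n(n-1))$. $\square$

## 4 An adaptive quantum scheme

Let $\mathcal D$ be a finite set of strings $X=(X_\iota)$. For a kernel $\Gamma$ on $\mathcal D\times\mathcal D$ that vanishes on the diagonal, put

$$\|\Gamma\|_{\mathcal D}=\inf\ \max_X\Big(\sum_\iota\|u_{X,\iota}\|^2\Big)^{1/2}\max_Y\Big(\sum_\iota\|v_{Y,\iota}\|^2\Big)^{1/2}.$$

The infimum is over all families of vectors in a Hilbert space with

$$\Gamma(X,Y)=\sum_{\iota:\,X_\iota\ne Y_\iota}\langle u_{X,\iota},v_{Y,\iota}\rangle .$$

This is a norm, the filtered $\gamma_2$ norm of [12]. We use the following case of Theorem 4.1 and Proposition 4.6 of that paper.

**State conversion theorem** [12]. *Let $\psi_X$, $X\in\mathcal D$, be unit vectors, let $\Gamma(X,Y)=1-\langle\psi_X,\psi_Y\rangle$, and let $\epsilon>0$. There is a quantum algorithm with at most $c_\epsilon(1+\|\Gamma\|_{\mathcal D})$ queries which, on input $X\in\mathcal D$, prepares $\psi_X$ up to distance $\epsilon$. The constant $c_\epsilon$ depends only on $\epsilon$.*

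All our estimates of this norm come from one lemma.

**Lemma 2** *Let $(X_{kl})_{k\in I,\,l\in I'}$ be a matrix formed from distinct positions of $X$, with operator norm at most $\beta$ for all $X\in\mathcal D$. Suppose that $\|g_{X,k}\|\le\lambda_1$ for all $X,k$, and that $\sum_l\|h_{Y,l}\|^2\le\lambda_2^2$ for all $Y$. Then the kernel*

$$\Gamma(X,Y)=\sum_{k,l}(X_{kl}-Y_{kl})\langle g_{X,k},h_{Y,l}\rangle$$

*satisfies $\|\Gamma\|_{\mathcal D}\le2\beta\lambda_1\lambda_2\sqrt{|I||I'|}$.*

Proof. Restrict the sum to the positions with $X_{kl}\ne Y_{kl}$, and write each term as

$$\langle X_{kl}g_{X,k},h_{Y,l}\rangle-\langle g_{X,k},Y_{kl}h_{Y,l}\rangle .$$

Every column has norm at most $\beta$. For the first part, the two sums of squares in the definition of the norm are at most $\beta^2\lambda_1^2|I'|$ and $|I|\lambda_2^2$. For the second part, they are at most $|I||I'|\lambda_1^2$ and $\beta^2\lambda_2^2$. $\square$

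We now link the discretization level to the regularization parameter. Put

$$\ell=\log_2(1/\delta),\qquad J_0=\lceil\ell/(2r)\rceil,\qquad J_1=\lfloor\ell/r\rfloor .$$

At level $J\in[J_0,J_1]$ we use $\alpha=\sigma^2$ with $\sigma=n_J^{-a}$. This choice is suited to the exponent $p_J=\ell/(rJ)-1\in[0,1]$. With $b_J=ap_J$ we have

$$\delta=\sigma^{1+p_J},\qquad\delta/\sigma=n_J^{-b_J}\le n_j^{-b_J}\le1\quad(j\le J). \tag{10}$$

We round so finely that the matrix of $P_{J_1}AP_{J_1}$ and the vector $P_{J_1}y_\delta$ each change by at most $\delta$ in the Euclidean norm of their entries. Since $\delta\le n_{J_1}^{-a}$, the rounded blocks still satisfy the second bound in (4).

Let $B=P_JAP_J$. For an operator $X$ on $V_J$ define, on $V_J\times V_J$,

$$K_X=\begin{pmatrix}0&-X^*\\X&0\end{pmatrix},\qquad T_X=\sigma I+K_X,\qquad f=\begin{pmatrix}0\\P_Jy_\delta\end{pmatrix}.$$

Since $K_X$ is skew-symmetric, $\|T_X^{-1}\|\le1/\sigma$. If $z=(x,w)$ solves $T_Bz=f$, then $x=(\alpha I+B^*B)^{-1}B^*y_\delta$ is the Tikhonov-Phillips solution. For an arbitrary $z=(x,w)$ we define the discrepancy

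$$e(z)=\big(\sigma x-B^*w,\ P_{J_1}(Ax-y_\delta)\big).$$

**Lemma 3** *Let (1) belong to $\Phi^{r,\nu}_{\gamma,\rho}$, and let $p_J\le p$. Suppose that $\|X-B\|\le\delta$ and $\|T_Xz-f\|\le c\delta$. Then*

$$\|x\|\le d,\qquad\|Q_jx\|\le dn_j^{-b_J}\quad(j\le J),\qquad\|w\|\le d\delta/\sigma, \tag{11}$$

*and $\|e(z)\|\le d\delta$. The constant $d\ge1$ depends only on $c,\gamma,\rho$ and the spaces.*

Proof. We have $x^\dagger=|A|^{p_J}v'$ with $\|v'\|\le\gamma\rho$. Let $F_\sigma$ be the spectral projection of $|A|$ for $(\sigma,\infty)$. Put $\bar x=F_\sigma x^\dagger$ and $\bar w=\sigma A|A|^{-2}\bar x$. By (5) and (10),

$$A^*\bar w=\sigma\bar x,\qquad\|\bar w\|\lesssim\delta/\sigma,\qquad\|A\bar x-y\|\lesssim\delta,\qquad\|(I-P_j)\bar x\|\lesssim n_j^{-b_J}.$$

Let $z^0=(x^0,w^0)=(P_J\bar x,P_J\bar w)$. Then $\|z^0\|\lesssim1$, and (4) gives

$$\|\sigma x^0-B^*w^0\|=\|P_JA^*(I-P_J)\bar w\|\lesssim\delta,$$

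$$\|Ax^0-y_\delta\|\le\|A(I-P_J)\|\,\|(I-P_J)\bar x\|+\|A\bar x-y_\delta\|\lesssim\delta .$$

Thus $\|T_Xz^0-f\|\lesssim\delta$, and so $\|z-z^0\|\lesssim\delta/\sigma$. This proves (11).

In particular $\|z\|\lesssim1$, whence $\|T_Bz-f\|\lesssim\delta$. Together with the bound on $w$, this shows that $\sigma x-B^*w$ and $P_J(Ax-y_\delta)$ have norm $\lesssim\delta$. Finally,

$$\|(I-P_J)(Ax-y_\delta)\|\le\|Ax^0-y_\delta\|+\|(I-P_J)A\|\,\|x-x^0\|\lesssim\delta.\qquad\square$$

The next lemma is the main step. It involves weights $\omega_i=1+|i-i_J|$, where the number $i_J\in[0,J]$ will be chosen in Section 5.

**Lemma 4** *There is a quantum procedure, independent of $\nu$, which on every input makes $\lesssim S_J$ queries, where*

$$S_J=\sum_{0\le j\le i\le J}\omega_i\min\big\{n_in_j,\ \delta^{-1}n_i^{1-a}n_j^{1/2-b_J}\big\}. \tag{12}$$

*If (1) belongs to $\Phi^{r,\nu}_{\gamma,\rho}$ and $p_J\le p$, then with probability at least $0.9$ it returns $z$ with $\|T_Xz-f\|\lesssim\delta$. Here $X$ is the rounded matrix of $B$.*

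Proof. Read the rounded vector $\tilde f$, at a cost $\lesssim n_J\le S_J$. Whenever the first entry attains the minimum in (12), read both blocks $Q_iXQ_j$ and $Q_jXQ_i$ completely.

Let $\mathcal D$ be the finite set of rounded matrices that arise from equations with $p\ge p_J$ and data consistent with the values read. If it is empty, return $0$. Otherwise put $z_X=T_X^{-1}\tilde f$ for $X\in\mathcal D$. By Lemma 3 and (10),

$$\text{the level-}j\text{ part of }z_X\text{ has norm }\lesssim n_j^{-b_J}. \tag{13}$$

Let $\xi$ be a centred Gaussian vector in $V_J\times V_J$ with independent coordinates. A coordinate of level $i$ is given the standard deviation $\delta/(\omega_i\sqrt{n_i})$. Let $\phi$ be the square root of the density of $\xi$. Since $\sum_i\omega_i^{-2}\lesssim1$,

$$\mathbb E\|\xi\|^2\lesssim\delta^2,\qquad\|\partial_k\phi\|_{L_2}=\frac{\omega_i\sqrt{n_i}}{2\delta}\quad\text{for }k\text{ of level }i. \tag{14}$$

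For $t,\vartheta\in[0,1]$ consider the unit vectors of $L_2(V_J\times V_J)$ given by

$$\psi_X(z)=\det(\sigma I+tK_X)^{1/2}\,\phi\big((\sigma I+tK_X)z-\vartheta\tilde f\big).$$

At $(t,\vartheta)=(0,0)$ they do not depend on $X$. At $(1,1)$ the function $\psi_X^2$ is the density of $T_X^{-1}(\tilde f+\xi)$. We move from $(0,0)$ to $(1,0)$ and then to $(1,1)$, and estimate the derivative of $\langle\psi_X,\psi_Y\rangle$ along the way.

Put $R_X=(\sigma I+tK_X)^{-1}$, so that $\|R_X\|\le1/\sigma$, and let

$$g_{X,k}=(R_X^T\nabla\psi_X)_k .$$

The chain rule and a change of variables give $\|g_{X,k}\|_{L_2}=\|\partial_k\phi\|_{L_2}$.

*First segment.* For a matrix $W$ let $D_W\psi=(Wz,\nabla\psi)+\frac12(\operatorname{tr}W)\psi$. This operator is linear in $W$, and integration by parts shows that it is skew-symmetric on Schwartz functions. For $\vartheta=0$ we have $\partial_t\psi_X=D_{W_X}\psi_X$ with $W_X=R_XK_X$. Moreover,

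$$W_X-W_Y=\sigma R_X(K_X-K_Y)R_Y .$$

Hence $\partial_t\langle\psi_X,\psi_Y\rangle=\langle D_{W_X-W_Y}\psi_X,\psi_Y\rangle=\Gamma_1+\Gamma_2$, where, with coordinate vectors $\mathbf e_k$,

$$\Gamma_1=\sum_{k,l}(K_X-K_Y)_{kl}\,\big\langle g_{X,k},\ (\sigma R_Yz)_l\,\psi_Y\big\rangle,$$

$$\Gamma_2=\frac12\sum_{k,l}(K_X-K_Y)_{kl}\,\big\langle R_X\mathbf e_k\otimes\psi_X,\ \sigma R_Y^T\mathbf e_l\otimes\psi_Y\big\rangle .$$

On this segment $\psi_Y^2$ is the density of $R_Y\xi$, so

$$\sum_l\|(\sigma R_Yz)_l\psi_Y\|_{L_2}^2\le\mathbb E\|R_Y\xi\|^2\lesssim(\delta/\sigma)^2. \tag{15}$$

*Second segment.* For $t=1$ we have $\partial_\vartheta\psi_X=-(z_X,\nabla\psi_X)$ and $z_X-z_Y=-R_X(K_X-K_Y)z_Y$. Integration by parts gives

$$\partial_\vartheta\langle\psi_X,\psi_Y\rangle=\Gamma_3=\sum_{k,l}(K_X-K_Y)_{kl}\,\big\langle g_{X,k},\ (z_Y)_l\,\psi_Y\big\rangle .$$

*The norms of the three kernels.* Split each sum according to the level $i$ of $k$ and the level $j$ of $l$. Each part involves one block of $X$ and one transposed block, and we apply Lemma 2 to both. Blocks already read contribute nothing.

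By (4), (10) and (13)–(15), the part $(i,j)$ of $\Gamma_1$ or $\Gamma_3$ has norm

$$\lesssim\omega_i\,\delta^{-1}\max(n_i,n_j)^{-a}\,n_i\,n_j^{1/2-b_J}. \tag{16}$$

For an unread pair with $i\ge j$, this is the corresponding term of $S_J$. For $i<j$, the ratio of (16) to the same expression with $i$ and $j$ exchanged is

$$\frac{\omega_i}{\omega_j}\Big(\frac{n_i}{n_j}\Big)^{1/2+b_J}\le(1+j-i)2^{-s(j-i)/2}\lesssim1 .$$

For $\Gamma_2$ we take $\lambda_1=1/\sigma$ and $\lambda_2\lesssim\sqrt{n_j}$. With $L=\max(n_i,n_j)$ and $m=\min(n_i,n_j)$, its part $(i,j)$ has norm

$$\lesssim\sigma^{-1}L^{1-a}m^{1/2}\le\delta^{-1}L^{1-a}m^{1/2-b_J}.$$

All three kernels therefore have norm $\lesssim S_J$. Integrating along the two segments, we obtain $\|1-\langle\psi_X,\psi_Y\rangle\|_{\mathcal D}\lesssim S_J$ at $(1,1)$.

*Measurement.* Prepare the final state with error $0.01$ by the state conversion theorem. Partition $V_J\times V_J$ into finitely many cells of diameter at most $\delta$ and a remainder of mass at most $0.01$ under every $\psi_X^2$. The indicators of these sets define a measurement on the finite-dimensional span of the $\psi_X$. Return a point of the observed cell, or $0$ if no cell is observed. Since $\|T_X\|\lesssim1$, the assertion follows from (14) and Markov's inequality. $\square$

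For $p_J>p$ the output of this procedure carries no guarantee. We therefore need a discrepancy test that is valid for every $\nu$.

**Lemma 5** *Let a known vector $z$ satisfy (11). There is a quantum test, independent of $\nu$, which makes $\lesssim\ell\,U_J$ queries, where*

$$U_J=\sum_{j=0}^J\sum_{i=j}^{J_1}\min\big\{n_in_j,\ \delta^{-1}n_i^{1/2-a}n_j^{1/2-b_J}\big\}. \tag{17}$$

*On each class $\Phi^{r,\nu}_{\gamma,\rho}$, $0<\nu\le1/2$, the following holds with probability at least $1-\delta$: the test accepts if $\|e(z)\|\le d\delta$, and it rejects if $\|e(z)\|\ge8d\delta$.*

Proof. The string $X$ now consists of the rounded entries of $P_{J_1}AP_J$ and $P_{J_1}y_\delta$. We have $\|Q_iy_\delta\|\lesssim n_i^{-a}$ for $i\le J_1$. We treat this vector as a block with one column, attached to the pair $(i,0)$. Read all blocks attached to pairs for which the first entry attains the minimum in (17). Let $\mathcal D$ contain the strings, from all the classes, that agree with the values read.

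Let $e_X$ be the discrepancy computed from $X$. By (11), $\|e_X-e(z)\|\le3d\delta$. Let $\phi_0$ be the square root of the centred Gaussian density with covariance $\delta^2I$, and put $\chi_X=\phi_0(\,\cdot-\vartheta e_X)$. Then

$$\partial_\vartheta\langle\chi_X,\chi_Y\rangle=-\sum_k(e_X-e_Y)_k\langle\partial_k\chi_X,\chi_Y\rangle .$$

The difference $e_X-e_Y$ is linear in $X-Y$. Apply Lemma 2 to each unread block, with $g_{X,k}=\partial_k\chi_X$ and with $h_{Y,l}$ equal, up to sign, to $x_l\chi_Y$, $w_l\chi_Y$ or $\chi_Y$. Here $\lambda_1=1/(2\delta)$, and $\lambda_2\lesssim n_j^{-b_J}$ for columns of level $j$. The block contributes

$$\lesssim\delta^{-1}\max(n_i,n_j)^{-a}\sqrt{n_in_j}\,n_j^{-b_J}.$$

These contributions sum to $\lesssim U_J$. So $\lesssim U_J$ queries prepare $\chi_X$ at $\vartheta=1$ to any fixed accuracy.

The projection onto $\phi_0$ succeeds with probability $\exp(-\|e_X\|^2/(4\delta^2))$. This is at least $e^{-4d^2}$ in the first case of the lemma and at most $e^{-25d^2/4}$ in the second. The gap is a positive constant, so $O(\ell)$ repetitions distinguish the two cases with error at most $\delta$. $\square$

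Let $d$ be the constant that Lemma 3 provides for the output of Lemma 4. The scheme is as follows.

1. Given data: $\delta,\gamma,\rho$, the spaces, and query access to (2).
2. For $J=J_0,J_0+1,\dots,J_1$:

   (a) put $\alpha=2^{-2rJ}$;

   (b) compute $z=(x,w)$ by the procedure of Lemma 4;

   (c) check (11), which needs no queries;

   (d) if (11) holds, apply the test of Lemma 5, and if it accepts, stop and return $x$.
3. If no level is accepted, return $0$.

## 5 Complexity of the adaptive quantum scheme

It remains to choose $i_J$. For $q\in[0,1]$ consider the function

$$\Lambda_q(u,v)=\min\{u+v,\ u+v/2+a(1-u)+aq(1-v)\}$$

on the triangle $0\le v\le u\le1$. By (10), the minimum in (12) equals $n_J^{\Lambda_q(i/J,\,j/J)}$ with $q=p_J$.

The line on which the two expressions agree cuts the triangle into two polygons, and $\Lambda_q$ is affine on each. Their vertices are

$$(0,0),\quad(1,0),\quad(1,1),\quad\Big(1,\frac{2aq}{1+2aq}\Big),\quad\Big(\frac{\kappa_3(q)}2,\frac{\kappa_3(q)}2\Big).$$

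The values there are $0$, $1$, $\kappa_1$, $\kappa_2(q)$ and $\kappa_3(q)$. Hence $\max\Lambda_q=\kappa(q)$. The last three vertices correspond to the three block shapes used in Section 3. We take a maximizing vertex $(u_J,v_J)$ for $q=p_J$ and put $i_J=u_JJ$. This choice does not involve $\nu$.

**Theorem 2** *For every $\nu\in(0,1/2]$ and all sufficiently small $\delta$, the scheme of Section 4 solves $\Phi^{r,\nu}_{\gamma,\rho}$ with a constant $C$ independent of $\nu$ and $\delta$. Its cost satisfies*

$$N\le c_\nu M^\kappa$$

*if exactly one of the numbers (3) equals $\kappa$, and $N\lesssim M^\kappa\log^3(1/\delta)$ in all cases.*

Proof. Let $J_*=\lceil\ell/(r(1+p))\rceil$ be the first level with $p_J\le p$. For small $\delta$ it lies in $[J_0,J_1]$. By Lemmas 3–5, with probability at least $0.9-(J_1+1)\delta\ge3/4$ the scheme stops at some level $J\le J_*$, with a vector $z$ that satisfies (11) and $\|e(z)\|\le8d\delta$. We work on this event.

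*Accuracy.* Since $n_{J_1}^{-a}\sim\delta$, the bounds (4) and (11) give

$$\|(I-P_{J_1})(Ax-y_\delta)\|\lesssim\delta,\qquad\|(I-P_J)A^*w\|\lesssim\delta .$$

It follows that $\|A(x-x^\dagger)\|\lesssim\delta$ and $\|\sigma x-A^*w\|\lesssim\delta$. Put $\tau=2^{-rJ_*}$, so that $\tau\le\sigma$ and $\tau\sim\delta^{1/(1+p)}$. With the spectral projection $F_\tau$ of $|A|$ for $(\tau,\infty)$ we obtain

$$\|F_\tau(x-x^\dagger)\|\lesssim\frac\delta\tau,\qquad\|(I-F_\tau)x\|\lesssim\frac{\delta+\tau\|w\|}\sigma\lesssim\frac\delta\tau,\qquad\|(I-F_\tau)x^\dagger\|\le\rho\tau^p .$$

Hence $\|x-x^\dagger\|\lesssim\delta^{p/(1+p)}$.

*Cost of step (b).* There are $\lesssim\ell^2$ terms in (12), and $\omega_i\lesssim\ell$. Therefore

$$S_J\lesssim\ell^3n_J^{\kappa(p_J)}. \tag{18}$$

Suppose that at $q=p_J$ one of the numbers (3) exceeds the other two by at least $\epsilon\in(0,1/2]$. Writing $(u,v)$ as a convex combination of the vertices of its polygon gives

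$$\Lambda_q(u,v)\le\kappa(q)-\tfrac\epsilon2\big(|u-u_J|+|v-v_J|\big).$$

In this case

$$S_J\le n_J^{\kappa(p_J)}\sum_{i,j}\omega_i\,2^{-s\epsilon(|i-u_JJ|+|j-v_JJ|)/2}\le c_\epsilon\,n_J^{\kappa(p_J)}. \tag{19}$$

*Cost of step (d).* Put $h=(a+b_J)/2\in[a/2,a]$. In a term of (17) let $k=n_in_j$. Since $J_1\le2J$, we have $k\le n_J^3$. Since $n_i\ge n_j$ and $a\ge b_J$, the term is at most

$$\min\{k,\ n_J^{2h}k^{1/2-h}\}.$$

If $h\le1/2$, this is at most $n_J^{3/2-h}$. If $h>1/2$, it is at most $n_J^{2-2/(1+2h)}$, whereas $\kappa_3(p_J)=2-2/(1+4h)$. In both cases the exponent is smaller than $\kappa(p_J)$ by at least a positive amount depending only on $a$. As $n_J\ge2^{\ell/(2a)}$, we conclude that

$$\ell\,U_J\lesssim n_J^{\kappa(p_J)}. \tag{20}$$

*Summation over the levels.* We have $n_J^{\kappa(p_J)}=\delta^{-\mu(p_J)}$, where

$$\mu(q)=\frac{\kappa(q)}{a(1+q)}=\max\Big\{\frac3{2a(1+q)},\ \frac{1+4aq}{a(1+q)(1+2aq)},\ \frac4{1+2a(1+q)}\Big\}.$$

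The first and third functions have strictly negative derivatives on $[0,1]$. Where the second is the maximum, we have $aq\ge1/2$ and $2a\le1+2aq$. There its logarithmic derivative is

$$\frac{2a}{(1+2aq)(1+4aq)}-\frac1{1+q}\le\frac13-\frac12 .$$

So $\mu$ is Lipschitz continuous, and $\mu'\le-c<0$ almost everywhere. Moreover, $p_J-p_{J+1}\sim1/\ell$ and $0\le p-p_{J_*}\lesssim1/\ell$. It follows that, for some $c'>0$,

$$n_J^{\kappa(p_J)}\lesssim2^{-c'(J_*-J)}M^\kappa,\qquad J_0\le J\le J_* . \tag{21}$$

By (18), (20) and (21) the total cost is $\lesssim\ell^3M^\kappa$.

Finally, suppose that the maximum in (3) is attained only once. By continuity there is $\epsilon>0$ such that (19) applies whenever $|p_J-p|\le\epsilon$. These levels together cost at most $c_\nu M^\kappa$. For small $\delta$ the remaining levels satisfy $J_*-J\gtrsim\epsilon\ell$, and the geometric factor in (21) absorbs the factor $\ell^3$ in (18). $\square$

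Under (B), Theorems 1 and 2 thus give the exact order $M^\kappa$ of the quantum cost in the three regions

$$\kappa=\begin{cases}\kappa_1,& b<1/2\ \text{ and }\ a+b<3/2,\\ \kappa_2,& b>1/2\ \text{ and }\ a-b<1/2,\\ \kappa_3,& a+b>3/2\ \text{ and }\ a-b>1/2 .\end{cases}$$

In these regions, not knowing $\nu$ costs only a constant factor. On their common boundaries the exponent is determined, but the power of the logarithm remains open. Since $\kappa<2$, the gain over all classical methods is always a power of $1/\delta$. It is never larger than $M^{1/2}$ when compared with the cost $M^2$ of [16], and $\kappa\to2$ as $r/s\to\infty$.

## 6 Example

Let $H=L_2(0,1)$ and $H^1=W_2^1(0,1)$, with the Haar system, so that $r=s=1$. To verify (B), fix a smooth function of mean zero and norm one with compact support in $(0,1)$. Place normalized copies of it on $m$ disjoint dyadic intervals of length $\sim1/m$ in $[0,1/2]$, and on $L$ such intervals of length $\sim1/L$ in $[1/2,1]$. The norm bounds follow by scaling. A Haar function is either supported in a given dyadic interval or constant on it, so it is orthogonal to all but at most one copy.

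The quantum cost therefore has the exact order

$$\delta^{-\frac3{2(2\nu+1)}}\quad\text{for }0<\nu<\tfrac14,\qquad\delta^{-\frac{8\nu+1}{(4\nu+1)(2\nu+1)}}\quad\text{for }\tfrac14<\nu\le\tfrac12 .$$

At $\nu=1/4$ all three numbers (3) coincide.

For $r=2$ and $s=1$ one may take the sine basis, with $H^2$ the functions in $W_2^2(0,1)$ that vanish at both endpoints. The Bernstein inequality holds. For suitable $\gamma$ the class contains the Green operator tested in [13]. Table 1 compares the bounds in the two settings.

| $r/s$ | $\nu$ | upper bound of [13] | classical lower bound | exact quantum order | active term |
|---|---|---|---|---|---|
| 1 | 1/8 | 9/5 | 8/5 | 6/5 | $\kappa_1$ |
| 1 | 1/2 | 3/2 | 1 | 5/6 | $\kappa_2$ |
| 2 | 1/4 | 5/6 | 2/3 | 4/7 | $\kappa_3$ |
| 2 | 1/2 | 3/4 | 1/2 | 9/20 | $\kappa_2$ |

Table 1: Exponents of $1/\delta$ in the number of queries. The logarithmic factor in the bound of [13] is omitted.
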